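# Stability of Lipschitz Recurrent Neural Networks: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Erichson et al. (2021) state two sufficient conditions, (a) and (b), for global exponential stability of the Lipschitz recurrent unit. Their proof uses the circle criterion and the Kalman–Yakubovich–Popov (KYP) lemma. We show that the theorem cannot be proved as printed: case (b) is false for tanh, and for every other non-affine, non-decreasing Lipschitz activation. We then give a short, elementary proof of a corrected theorem. It contains case (a) in full. It contains case (b) under one additional bound on a skew-symmetric part, which holds automatically wherever the original argument is valid. The constant in this bound is optimal.

## 1 Introduction

A continuous-time recurrent neural network (RNN) forgets small errors in its hidden state when the underlying differential equation is stable. Erichson et al. (2021) introduced the Lipschitz recurrent unit

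$$
\dot h = Ah+\sigma(Wh+Ux+b) \tag{1}
$$

so that stability could be read off from the weights. Here $h\in\mathbb R^N$ is the hidden state, $x$ is the input, and $A,W\in\mathbb R^{N\times N}$ are the hidden-to-hidden matrices. The activation $\sigma:\mathbb R\to\mathbb R$ acts on each coordinate and is $M$-Lipschitz, with $M>0$.

Their main theorem has two cases. In case (a), the linear term dominates the nonlinearity. In case (b), $\sigma$ is monotone, and the symmetric parts of $A$, $W$ and $A^TW$ have prescribed signs. We look for the simplest proof of this theorem. **We do not prove case (b) as printed, because it is false.** Our results are the following.

- In Section 3, we give a *corrected stability theorem* (Theorem 1). Its proof consists of differentiating an explicit function and completing a square. It uses no transfer function and no theorem from control theory. Case (a), and the part of case (b) that the original argument can reach, take one differentiation each.
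- In Section 4, we give an *explicit counterexample* to the printed case (b) (Proposition 1) and locate the faulty step in its proof.
- Also in Section 4, we show that the *constant in our additional hypothesis is optimal*, already for tanh and $N=3$ (Proposition 2).

## 2 Related Work

**Quadratic Lyapunov functions.** Our estimate for case (a) is the standard logarithmic-norm bound, and we claim no novelty for it. Lim et al. (2021) recover case (a) as the noise-free case of a stochastic stability bound, stated for monotone activations. For $A=-I$ and symmetric negative definite $W$, Centorrino et al. (2023) prove contraction in the norm defined by $-W$; see also Gokhale et al. (2026). We use the same norm when $W$ is symmetric. Kozachkov et al. (2022) identify errors in other stability claims for RNNs, but list the Lipschitz RNN as stable. We know of no earlier report that case (b) fails.

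**Lyapunov functions with an integral term.** Adding an integral of the nonlinearity to a quadratic form is due to Lur'e and Postnikov. The multiplier $1+\tau\,d/dt$ behind our computation is due to Popov; see Khalil (2002, Section 7.1). Forti and Tesi (1995) applied such functions to Hopfield networks. For (1) with *diagonal* $A$, Hu and Wang (2002) proved exponential stability under diagonal stability and a commutativity assumption, which Retnaraj et al. (2026) removed. The latter result implies the printed case (b) for diagonal $A$. Our contribution is an explicit Lyapunov function for general $A$, the condition it yields, and the examples showing that the condition cannot be dropped.

## 3 Elementary Stability Analysis of Lipschitz Recurrent Units

We write $\|\cdot\|$ for the Euclidean and spectral norms, and set $X^{\rm sym}=\frac12(X+X^T)$ and $X^{\rm skew}=\frac12(X-X^T)$. Throughout,

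$$
Q=A^TW,\qquad a=-\lambda_{\max}(A^{\rm sym}),\qquad w=-\lambda_{\max}(W^{\rm sym}),\qquad q=\lambda_{\min}(Q^{\rm sym}).
$$

**Definition 1.** An equilibrium $h^*$ of (1) is *globally exponentially stable* if there are $C,\lambda>0$ such that every solution satisfies $\|h(t)-h^*\|\le Ce^{-\lambda t}\|h(0)-h^*\|$ for all $t\ge0$.

In this notation, Theorem 1 of Erichson et al. asserts global exponential stability when $a>0$, $W$ is nonsingular, and one of the following holds: (a) $a>M\|W\|$; (b) $\sigma$ is non-decreasing and $w,q>0$. The corrected statement is as follows.

**Theorem 1.** *Let $h^*$ be an equilibrium of (1) for a fixed input $x$, and let $a>0$. Then $h^*$ is globally exponentially stable in each of these cases:*

*(a) $a>M\|W\|$;*

*(b) $\sigma$ is non-decreasing, $w,q\ge0$, and for some $\tau\ge0$,*

$$
\big\|(W+\tau Q)^{\rm skew}\big\|^2\le 4\tau wq. \tag{2}
$$

The only added hypothesis is (2). Nonsingularity of $W$ is not needed, and $w$ and $q$ may vanish. Condition (2) holds with $\tau=0$ when $W$ is symmetric, and with $\tau=1/a$ when $A=-aI$. It also follows from a test with no free parameter.

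**Corollary 1.** *The printed case (b) is true whenever*

$$
\|W^{\rm skew}\|\,\|Q^{\rm skew}\|\le wq. \tag{3}
$$

*In particular, it is true if either $W$ or $A^TW$ is symmetric.*

Both results are proved in Appendix A.1. Erichson et al. remark that their argument allows a time-varying input. Ours does too in case (a) and for symmetric $W$, which are the cases their argument covers. There, $h^*$ may even be replaced by any second solution driven by the same input.

## 4 Unstable Symmetric-Skew Hidden-to-Hidden Matrices

We now show that (2) cannot be omitted. For $\gamma>0$, consider the $4\times4$ matrices

$$
A=\begin{pmatrix}-\gamma I& X\\ -X^T&-\gamma I\end{pmatrix},\qquad
W=\begin{pmatrix}-\gamma I& I\\ -I&-\gamma I\end{pmatrix},\qquad\text{where } X=\begin{pmatrix}1&-1\\1&1\end{pmatrix}. \tag{4}
$$

Each is a skew-symmetric matrix minus $\gamma I$, so both belong to the symmetric-skew family that Erichson et al. use for training.

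**Proposition 1.** *The matrices (4) satisfy every matrix hypothesis of the printed case (b). Let $\sigma$ be Lipschitz, non-decreasing and not affine. For every sufficiently small $\gamma>0$, there is a bias $b$ for which (1), with $x=0$, has an unstable equilibrium. For $\sigma=\tanh$, every $\gamma\in(0,1/20]$ works.*

The proof is in Appendix A.2. The original proof of case (b) fails at the following step. To apply the KYP lemma, it needs the Hermitian matrix

$$
B_\omega=2Q^{\rm sym}+2i\omega W^{\rm skew}
$$

to be positive definite for every real $\omega$. It checks this only on real vectors, where the second term contributes nothing. If $W^{\rm skew}\ne0$, then $iW^{\rm skew}$ is Hermitian, nonzero and traceless, so it has a negative eigenvalue. Hence so does $B_\omega$ for large $\omega$. The step is therefore valid only for symmetric $W$.

Theorem 1 goes beyond symmetric $W$, and its threshold cannot be raised.

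**Proposition 2.** *For every $\theta>1$, there is a unit (1) with $N=3$, $\sigma=\tanh$ and $a,w,q>0$ that has an unstable equilibrium and satisfies*

$$
\big\|(W+Q)^{\rm skew}\big\|^2<4\theta wq,\qquad \|W^{\rm skew}\|\,\|Q^{\rm skew}\|<\theta wq. \tag{5}
$$

Thus the right-hand sides of (2) and (3) cannot be multiplied by any constant larger than one. This does not say that (2) is necessary for each individual unit. The proof is in Appendix A.3.

## 5 Conclusion

Stability of the Lipschitz recurrent unit can be established by direct differentiation. Case (a) of the original theorem stands as stated. Case (b) needs a further hypothesis, because sign conditions on symmetric parts do not prevent growing oscillations when neurons operate at different slopes. Condition (2) supplies such a hypothesis, with the best possible constant.

## A Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

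*Proof of Theorem 1.* The vector field is globally Lipschitz, so solutions are $C^1$ and exist for all time. Put

$$
z=h-h^*,\qquad c=Wh^*+Ux+b,\qquad u=\sigma(c+Wz)-\sigma(c).
$$

Then $\dot z=Az+u$, and therefore

$$
\frac{d}{dt}\|z\|^2\le-2a\|z\|^2+2\|z\|\,\|u\|. \tag{6}
$$

**Case (a).** Since $\|u\|\le M\|W\|\,\|z\|$, inequality (6) gives $\|z(t)\|\le e^{-(a-M\|W\|)t}\|z(0)\|$.

**Case (b).** Each $u_i$ lies between $0$ and $M(Wz)_i$, so $u^TWz\ge\|u\|^2/M$. Define

$$
E=\tfrac12 z^T(\tau Q-W)z+\tau\sum_{i=1}^N\int_0^{(Wz)_i}\big(\sigma(c_i+s)-\sigma(c_i)\big)\,ds .
$$

The quadratic term is nonnegative because $w,q\ge0$. The $i$-th integral lies in $[0,\frac M2(Wz)_i^2]$. Hence $V=\|z\|^2+\frac MaE$ satisfies $\|z\|^2\le V\le K\|z\|^2$ for a constant $K$.

We have $\dot E=\dot z^T(\tau Q-W)^{\rm sym}z+\tau u^TW\dot z$. Substituting $u=\dot z-Az$, expanding, and applying (2),

$$
\begin{aligned}
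\dot E+u^TWz&=\dot z^T(\tau Q-W)^{\rm sym}z+(\dot z-Az)^TW(z+\tau\dot z)\\
&=\dot z^T(W+\tau Q)^{\rm skew}z+\tau\,\dot z^TW\dot z-z^TQz\\
&\le-\big(\sqrt{\tau w}\,\|\dot z\|-\sqrt q\,\|z\|\big)^2\le0 .
\end{aligned}
$$

So $\dot E\le-\|u\|^2/M$. The right-hand side of (6) is at most $-a\|z\|^2+\|u\|^2/a$. Together these give $\dot V\le-a\|z\|^2\le-(a/K)V$, and so

$$
\|z(t)\|\le\sqrt K\,e^{-at/(2K)}\|z(0)\|. \qquad\square
$$

**Symmetric weights.** If $W=W^T$ and $w,q>0$, the whole KYP argument is replaced by the single line

$$
\frac{d}{dt}\big(-z^TWz\big)=-2z^TQz-2u^TWz\le-2q\|z\|^2 .
$$

Exponential decay follows from $w\|z\|^2\le-z^TWz\le\|W\|\,\|z\|^2$.

**Time-varying inputs.** Constancy of $c$ was used only to differentiate the integral in $E$. That term is absent in case (a) and when $\tau=0$. In those cases, the proof applies unchanged to any two solutions $h(t)$ and $h^*(t)$ driven by the same continuous input $x(t)$.

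*Proof of Corollary 1.* Let $k=\|W^{\rm skew}\|$ and $\tau=k^2/(wq)$. By (3), $\tau\|Q^{\rm skew}\|\le k$. Hence $\|(W+\tau Q)^{\rm skew}\|^2\le4k^2=4\tau wq$, which is (2). $\square$

### A.2 Proof of Proposition 1

The examples use one classical result, the principle of linearized instability (Coddington and Levinson, 1955, Chapter 13, Theorem 1.2). For $C^1$ vector fields, which suffice for tanh, see also Khalil (2002, Theorem 4.7).

**Theorem 2 (Linearized instability).** *Let $f:\mathbb R^N\to\mathbb R^N$ be Lipschitz, with $f(h^*)=0$. If $f$ is differentiable at $h^*$ and its Jacobian there has an eigenvalue with positive real part, then $h^*$ is not a Lyapunov stable equilibrium of $\dot h=f(h)$.*

The bias lets us choose the slopes of the activation at the equilibrium.

**Lemma 1.** *Let $a>0$, let $\sigma$ be differentiable at $c_1,\dots,c_N$, and put $D=\operatorname{diag}(\sigma'(c_i))$. If $A+DW$ has an eigenvalue with positive real part, then for some $b$, the unit (1) with $x=0$ has an unstable equilibrium.*

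*Proof.* Since $a>0$, the matrix $A$ is invertible. Set $h^*=-A^{-1}\sigma(c)$ and $b=c-Wh^*$. Then $h^*$ is an equilibrium with Jacobian $A+DW$, and Theorem 2 applies. $\square$

*Proof of Proposition 1.* From (4), we have $A^{\rm sym}=W^{\rm sym}=-\gamma I$. In particular, $W$ is nonsingular. Since $X+X^T=2I$,

$$
Q=\begin{pmatrix}X+\gamma^2I&\gamma(X-I)\\ \gamma(I-X^T)&X^T+\gamma^2I\end{pmatrix}
\qquad\text{has}\qquad Q^{\rm sym}=(1+\gamma^2)I .
$$

Thus $a=w=\gamma>0$ and $q=1+\gamma^2>0$.

A Lipschitz function is the integral of its derivative. As $\sigma$ is not affine, it has two points of differentiability $\xi_1,\xi_2$ with different slopes $d_1,d_2$. Take $c=(\xi_1,\xi_1,\xi_2,\xi_2)^T$ and write $s_j=1+d_j$.

The vector $v=(1,-i)^T$ satisfies $Xv=(1+i)v$ and $X^Tv=(1-i)v$. Therefore $A+DW$ preserves the complex span of $(v,0)$ and $(0,v)$, and acts on it by the matrix

$$
\begin{pmatrix}-\gamma s_1&s_1+i\\-(s_2-i)&-\gamma s_2\end{pmatrix}.
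$$

Its eigenvalues are

$$
-\frac{\gamma(s_1+s_2)}2\pm\sqrt\zeta,\qquad
\zeta=\frac{\gamma^2(s_1-s_2)^2}{4}-s_1s_2-1+i(s_1-s_2).
$$

At $\gamma=0$, the number $\zeta$ is not real, so one eigenvalue has positive real part. By continuity, this remains true for small $\gamma>0$, and Lemma 1 applies.

For tanh, take $\xi_1=0$ and $\xi_2=\operatorname{artanh}(1/\sqrt2)$. Then $s_1=2$, $s_2=3/2$ and $\zeta=\gamma^2/16-4+i/2$. For $0<\gamma\le1/20$ we have $|\zeta|<5$, so

$$
|\operatorname{Re}\sqrt\zeta|=\frac{|\operatorname{Im}\zeta|}{2|\operatorname{Im}\sqrt\zeta|}\ge\frac1{4\sqrt5}>\frac1{10}>\frac{7\gamma}4=\frac{\gamma(s_1+s_2)}2 .
$$

Again one eigenvalue has positive real part. $\square$

### A.3 Proof of Proposition 2

Let

$$
A_0=-\begin{pmatrix}0&-1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad
W_\varepsilon=-\begin{pmatrix}1&-1&0\\1&1&0\\2\varepsilon&0&1\end{pmatrix},\qquad
g=\begin{pmatrix}-\varepsilon\\0\\1\end{pmatrix}.
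$$

For the pair $(A_0,W_0)$, we have $w=q=\|W^{\rm skew}\|=\|Q^{\rm skew}\|=1$. By continuity, we can fix $\varepsilon\in(0,1)$ so small that $(A_0,W_\varepsilon)$ satisfies $w,q>0$ and (5). The matrix

$$
A_0+gg^TW_\varepsilon=-\begin{pmatrix}-\varepsilon^2&-1-\varepsilon^2&-\varepsilon\\1&0&0\\ \varepsilon&\varepsilon&2\end{pmatrix}
$$

has characteristic polynomial

$$
\chi(s)=s^3+(2-\varepsilon^2)s^2+s+2+\varepsilon^2 .
$$

Since $\chi(\varepsilon^2-2)=2\varepsilon^2>0$, there is a real root below $\varepsilon^2-2$. The three roots sum to $\varepsilon^2-2$, so one of the other two has positive real part.

Now put $A_\eta=A_0-\eta I$ and $G=gg^T+\eta I$. For sufficiently small $\eta>0$:

- the pair $(A_\eta,W_\varepsilon)$ satisfies $a=\eta>0$, $w,q>0$ and (5);
- $A_\eta+GW_\varepsilon$ still has an eigenvalue with positive real part;
- the eigenvalues of $G$ lie in $(0,2]$.

Write $G=2R^TDR$, with $R$ orthogonal and $D$ diagonal with entries in $(0,1]$. Set $A=RA_\eta R^T$ and $W=2RW_\varepsilon R^T$. The conditions $a,w,q>0$ and (5) are unchanged by orthogonal conjugation and by positive scaling of $W$. Moreover,

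$$
A+DW=R(A_\eta+GW_\varepsilon)R^T
$$

has an eigenvalue with positive real part. Every number in $(0,1]$ is a value of $\tanh'$, so Lemma 1 gives an unstable equilibrium. $\square$
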